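\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semidefinite Regularizers: Limits of Sparse Recovery\\ under Linear Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal $\theta^*\in\R^p$ is observed through $c=\Phi\theta^*+\epsilon$, where $\Phi\in\R^{n\times p}$ is Gaussian and $D\theta^*$ has $s$ nonzero entries for a known matrix $D$. Exhaustive search needs $O(s\log p)$ measurements for every invertible $D$, whereas the guarantee for the dictionary LASSO deteriorates with the condition number $\kappa$ of $D$. Can a better regularizer $R$ in
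$$\min_\theta~\tfrac12\|\Phi\theta-c\|^2+\lambda R(\theta)$$
close this gap? We prove that no regularizer expressible by a linear or semidefinite program of polynomial size comes within any polynomial of closing it. For every constant $C$ we construct invertible matrices $D$ with $\kappa\le p^4$, sparsity levels $s\ge\log p$, and signal distributions on which every such regularizer fails with $s^C$ measurements. With high probability, 1) in the noiseless case the signal is not recovered, and 2) in the noisy case, however $\lambda$ is tuned, the program has a solution that is asymptotically no more accurate than the zero vector. It follows that a polynomial dependence on $\kappa$ is unavoidable for these programs. No complexity assumption is used. The main step is the construction of sign vectors with a high degree of independence that are very sparse combinations of the columns of one matrix.
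\end{abstract}

\section{Introduction}
Many signals become sparse only after a known linear map is applied. Piecewise constant sequences \cite{Tib05} and signals with sparse frame coefficients \cite{CENR11} are standard examples. In the recovery problem one is given a matrix $D\in\R^{m\times p}$, a measurement matrix $\Phi\in\R^{n\times p}$, and the vector $c=\Phi\theta^*+\epsilon$. The goal is to estimate $\theta^*$, knowing that $\|D\theta^*\|_0\le s$. If $\Phi$ is Gaussian and $D$ is invertible, the combinatorial estimator
\begin{equation}\label{eq:l0}
\min_\theta~\|\Phi\theta-c\|^2\quad\text{s.t.}\quad\|D\theta\|_0\le s
\end{equation}
needs $O(s\log p)$ measurements, whatever $D$ is. Its usual convex substitute is the dictionary LASSO,
\begin{equation}\label{eq:dl}
\min_\theta~\tfrac12\|\Phi\theta-c\|^2+\lambda\|D\theta\|_1 .
\end{equation}
Liu, Yuan and Ye \cite{LYY13} showed that \eqref{eq:dl} matches \eqref{eq:l0} when the condition number $\kappa$ of $D$ is bounded. For general $D$ their measurement count is multiplied by a power of $\kappa$.

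For some matrices this loss comes only from the choice of penalty. The difference operator on a path is badly conditioned, yet a wavelet penalty needs only $s\,\mathrm{polylog}(p)$ measurements \cite{KKMR21}. One may therefore hope that every $D$ has a tractable regularizer $R$ for which
\begin{equation}\label{eq:gen}
\min_\theta~\tfrac12\|\Phi\theta-c\|^2+\lambda R(\theta)
\end{equation}
succeeds with $\mathrm{poly}(s,\log p)$ measurements. We take ``tractable'' to mean that $R$ has a semidefinite representation of polynomial size. This class contains the following regularizers.
\begin{itemize}
\item The penalty $\|W\theta\|_1$, for any $W$ with polynomially many rows. This covers the dictionary LASSO, the fused LASSO, and all their weighted and preconditioned forms.
\item The penalty $\min\{\|z\|_1:\theta=Wz\}$, for any $W$ with polynomially many columns. This is the LASSO over an enlarged set of features \cite{KKMR23}.
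\item Group norms and nuclear norms of linear images of $\theta$, and constant-degree sum-of-squares relaxations of atomic norms \cite{CRPW12}.
\item Sums, maxima and infimal convolutions of polynomially many such norms.
\end{itemize}

This paper shows that the hope is false. For every $C$ there are matrices $D$ for which all these regularizers fail with $s^C$ measurements, even though $s\ge\log p$. Specifically, 1) in the noiseless case exact recovery fails with high probability, and 2) in the noisy case the program has a solution with relative error at least $1-1/s$, for every $\lambda$. A single signal distribution defeats all the regularizers, and the result is unconditional. It implies that no regularizer of polynomial size can replace the power of $\kappa$ in \cite{LYY13} by $\kappa^{o(1)}$, even at the cost of an arbitrary polynomial in $s\log p$.

\subsection{Notations and Assumptions}
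We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Let $[N]=\{1,\dots,N\}$. For invertible $D$ put $\kappa=\|D\|\,\|D^{-1}\|$. The entries of $\Phi$ are i.i.d.\ $\mathcal N(0,1)$ and independent of the signal. A compact set $K$ has support function $h_K(y)=\max_{\theta\in K}\ip{y}{\theta}$ and Gaussian width $w(K)=\E\,h_K(\gamma)$, where $\gamma\sim\mathcal N(0,I)$.

\begin{definition}
A set $K\subset\R^p$ has \emph{size at most $r$} if
$$K=\{\theta:\ \mathcal M(\theta,z)\succeq0\text{ for some }z\},$$
where $\mathcal M$ is an affine map into the symmetric matrices of order at most $r$. A \emph{regularizer of size at most $r$} is a lower semicontinuous function $R:\R^p\to\R\cup\{+\infty\}$ all of whose sublevel sets have size at most $r$.
\end{definition}

Diagonal maps $\mathcal M$ give the linear programs with $r$ inequalities. The coefficients of $\mathcal M$ are arbitrary real numbers, and the time needed to find them is not counted. The regularizer may depend on $D$, $s$, $n$, the noise level and the distribution of the signal. It may not depend on the realized pair $(\Phi,c)$. The parameter $\lambda$ may depend on everything.

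For $S\subset[N]$ write $y^S=\prod_{i\in S}y_i$. A random vector $\xi\in\{\pm1\}^N$ is \emph{$\ell$-wise independent} if $\E\,\xi^S=0$ whenever $1\le|S|\le\ell$. The letter $g$ denotes a uniform vector in $\{\pm1\}^N$.

\subsection{Related Work}
Liu, Yuan and Ye \cite{LYY13} proved that \eqref{eq:dl} succeeds with order $\kappa^2s\log p$ noiseless measurements, and is consistent under noise once $n$ outgrows $\kappa^4s\log p$. Bounds with a factor $\kappa^2$ also follow from Gaussian width calculations \cite{KR15,ALW20}. These results concern one penalty. The choice of the best convex penalty for a given model is studied in \cite{TGV21}, without a restriction on its size.

Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} constructed instances on which every penalty $\|W\theta\|_1$ fails. In \cite{KKMR22} they obtained a single hard signal distribution for invertible $W$. Their gap is numerically larger than ours: the sparsity is polylogarithmic, and a fixed power of $p$ measurements is needed. Their theorems are specific to the first class in the list above. In \cite{KKMR23} they describe it as open whether a good enlarged feature set always exists, which concerns the second class. Zhang, Wainwright and Jordan \cite{ZWJ17} proved lower bounds for coordinate-separable penalties with a fixed design.

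For general algorithms with a Gaussian design, \cite{KKMR24} and \cite{BDT24} give evidence that about $s^2$ samples are necessary, assuming the hardness of a sparse PCA problem. The results of \cite{ZWJ14,GVV24,LMW26} also rest on complexity assumptions, and they require the output to be sparse. Our lower bound applies to a restricted class of estimators, but it exceeds every power of $s$ and allows a dense output. Recovery is easy for uniformly random supports \cite{CMS25}, and our supports are accordingly highly structured.

Lee, Raghavendra and Steurer \cite{LRS15} proved superpolynomial lower bounds on the size of semidefinite formulations. The idea of approximating a positive semidefinite factor by a low-degree square is theirs. A recent preprint \cite{BI26} proves exponential lower bounds by way of bounded independence. Theorem~\ref{thm:compare} below is a statement of that kind, and we claim no priority for the principle. We prove it in full in the form we need. Our contributions are Theorem~\ref{thm:system}, which places bounded independence inside a sparse model, and the resulting lower bound for recovery.

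\subsection{Organization}
Section~\ref{sec:simp} reduces the problem to the construction of a matrix. Section~\ref{sec:main} states the main results, and Section~\ref{sec:kappa} gives their consequence for the condition number. Section~\ref{sec:concl} lists what remains open. The proofs of the main results are in the appendices.

\section{Simplification}\label{sec:simp}
It is easier to prescribe the sparse signals than to prescribe $D$. We therefore build $D$ from the following object.

\begin{definition}
An \emph{$(N,P,s,\ell)$-system} consists of a matrix $A\in\R^{N\times P}$ and a random vector $x\in\{0,1\}^P$ with exactly $s$ ones. We require that $N\le P$, that $|A_{ij}|\le P$ for all $i,j$, and that
$$\xi:=Ax$$
takes values in $\{\pm1\}^N$ and is $\ell$-wise independent.
\end{definition}

Given a system, let $p=N+P$ and define
\begin{equation}\label{eq:D}
D=\begin{bmatrix}I_N&-A\\0&I_P\end{bmatrix},\qquad
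\theta^*=\frac1{\sqrt{N+s}}\begin{bmatrix}\xi\\x\end{bmatrix}.
\end{equation}
Then $\|\theta^*\|=1$. The vector $D\theta^*$ is a multiple of $(0,x)$, so it has $s$ nonzero entries. The inverse of $D$ is obtained by changing the sign of $A$, and $\|A\|\le P^2$. Hence
\begin{equation}\label{eq:kappa}
\kappa\le(1+\|A\|)^2\le p^4 .
\end{equation}

The substitution $\beta=D\theta$ turns the problem into ordinary sparse regression, with covariates drawn from $\mathcal N(0,(DD^T)^{-1})$. The quantity $\|\hat\theta-\theta^*\|^2$ becomes the prediction error. All our results therefore hold for sparse regression with a known Gaussian design.

\section{Main Results}\label{sec:main}
The main theorem finds a vector far from the signal that fits the data exactly and is penalized no more than any vector near the signal.

\begin{theorem}\label{thm:main}
For every integer $C\ge1$ there are $\delta>0$ and two sequences of instances with $s\to\infty$. Each instance consists of an invertible $D\in\R^{p\times p}$ with $\kappa\le p^4$, a random unit vector $\theta^*$ with $\|D\theta^*\|_0=s$, and a number $r$. The two sequences satisfy, respectively,
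$$\text{(a)}\quad s\ge\log p,\quad r=p^{s^\delta};\qquad\qquad\text{(b)}\quad s\ge p^{\delta},\quad r=p^C .$$
Take any instance, any regularizer $R$ of size at most $r$, and any $n\le s^C$. With probability at least $1-1/s$ over $\theta^*$ and $\Phi$, for every $\epsilon$ with $\|\epsilon\|\le s^C$ there is a vector $\tilde\theta$ such that
\begin{equation}\label{eq:main}
\Phi\tilde\theta=\Phi\theta^*+\epsilon,\qquad
\|\tilde\theta-\theta^*\|>1-\frac1s,\qquad
R(\tilde\theta)\le\min_{\|\theta-\theta^*\|\le1-1/s}R(\theta).
\end{equation}
\end{theorem}

In sequence (a) the permitted size is superpolynomial in $p$. For comparison, \eqref{eq:l0} searches about $p^s$ supports. In sequence (b) the number of measurements is a power of $p$, which we use in Section~\ref{sec:kappa}.

Theorem~\ref{thm:main} rests on two results. The first gives systems in which $N$ exceeds any fixed power of $s$, while $N^\ell$ exceeds any fixed power of $P$.

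\begin{theorem}\label{thm:system}
For every integer $C\ge1$ there are $\delta>0$ and two sequences of $(N,P,s,\ell)$-systems with $s\to\infty$, $N\ge s^C$ and $\ell\ge100$. They satisfy, respectively,
$$\text{(a)}\quad s\ge\log(2P),\quad N^{\ell/100}\ge P^{s^\delta};\qquad\qquad\text{(b)}\quad s\ge P^{\delta},\quad N^{\ell/100}\ge P^C .$$
\end{theorem}

In the construction, each entry of $\xi$ is a product of bits of a random seed. We split the seed into blocks and extend each block to a polynomial. Interpolation writes a product of bits as a linear combination of terms that involve these polynomials at other points. We distribute those points among a small number of cells. Each term can be computed from a single cell, and each cell holds far fewer bits than the seed. A column of $A$ corresponds to a tuple of cells together with possible values of their contents. The distribution of points among cells is pseudorandom, which makes the products independent.

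The second result says that a set of small size cannot correlate with $\xi$ unless it is wide in typical directions.

\begin{theorem}\label{thm:compare}
Let $N\ge16$ and $\ell\ge100$, and let $\xi\in\{\pm1\}^N$ be $\ell$-wise independent. Let $K$ be a nonempty compact subset of the unit ball of $\R^N$ of size at most $N^{\ell/100}$. Then
$$\E\,h_K(g)\ \ge\ \tfrac12N^{-1/3}\,\E\,h_K(\xi)-1 .$$
\end{theorem}

If $h_K(\xi)$ is of order $\sqrt N$, the theorem forces $K$ to have width at least of order $N^{1/6}$. We now apply Theorem~\ref{thm:main} without noise and with noise. In both cases the instance, $R$ and $n$ are as in that theorem.

\subsection{Noiseless Case $\epsilon=0$}
The noiseless form of \eqref{eq:gen} is
\begin{equation}\label{eq:bp}
\min_\theta~R(\theta)\quad\text{s.t.}\quad\Phi\theta=c .
\end{equation}
The vector $\tilde\theta$ in \eqref{eq:main} is feasible and satisfies $R(\tilde\theta)\le R(\theta^*)$. This gives the following.

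\begin{corollary}\label{cor:noiseless}
With probability at least $1-1/s$, the signal $\theta^*$ is not the unique solution of \eqref{eq:bp}.
\end{corollary}

By contrast, \eqref{eq:l0} almost surely recovers every signal from $2s$ noiseless measurements. In sequence (a) we have $\log\kappa\le4\log p\le4s$. Hence no polynomial in $s$, $\log p$ and $\log\kappa$ bounds the number of measurements needed by regularizers of polynomial size.

\subsection{Noisy Case $\epsilon\neq0$}
Suppose that $\E\,\epsilon_i^2\le1$ for all $i$. The noise may be arbitrarily small. Markov's inequality gives $\|\epsilon\|\le s^C$ with probability at least $1-1/s$. The vector $\tilde\theta$ has zero residual. So if some solution of \eqref{eq:gen} lies within $1-1/s$ of $\theta^*$, then $\tilde\theta$ is a solution as well.

\begin{corollary}\label{cor:noisy}
With probability at least $1-2/s$, the following holds for all $\lambda>0$ simultaneously. If \eqref{eq:gen} has a solution, then it has a solution $\hat\theta$ with
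$$\|\hat\theta-\theta^*\|>1-1/s .$$
\end{corollary}

The zero vector has error $1$. Under independent sub-Gaussian noise, the error of \eqref{eq:l0} is $O(\sqrt{s\log p/n})$ (see \cite{KKMR23}), which tends to zero at $n=s^3$. The same argument applies to every loss that is minimized at zero residual. It thus covers the square-root loss, the constraint $\|\Phi\theta-c\|\le\varepsilon$, and constraints of Dantzig type.

\section{The Condition Number of $D$}\label{sec:kappa}
The dictionary LASSO has size $O(p)$ for square $D$, and it needs $O(\kappa^2s\log p)$ noiseless measurements \cite{LYY13}. The next result shows that some power of $\kappa$ must remain.

\begin{theorem}\label{thm:kappa}
For every integer $C\ge1$ there are $\delta'>0$ and a sequence of instances with $s\to\infty$ on which Corollaries~\ref{cor:noiseless} and~\ref{cor:noisy} hold for every regularizer of size at most $p^C$ and every
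$$n\le(s\log p)^C\,\kappa^{\delta'} .$$
\end{theorem}

To see this, take sequence (b) of Theorem~\ref{thm:main} with $C+2$ in place of $C$, and put $\delta'=\delta/4$. Then $\kappa^{\delta'}\le p^\delta\le s$. Also $(\log p)^C\le s$ for large $p$. Hence $n\le s^{C+2}$.

\section{Conclusion and Future Work}\label{sec:concl}
We have shown that the dependence of the dictionary LASSO on the condition number cannot be removed by any linear or semidefinite regularizer of polynomial size. For suitable $D$, the number of measurements these regularizers need is superpolynomial in the number needed by exhaustive search.

Two questions remain. First, our exponent $\delta$ is small and depends on $C$. We do not determine the best power of $\kappa$, and we do not prove that a fixed power of $p$ measurements is needed when $s$ is polylogarithmic. Second, our regularizer is chosen before $\Phi$ is drawn. The theorem does not cover relaxations in which the measurement equations enter the semidefinite lift itself, or algorithms of other kinds.

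\begin{thebibliography}{99}\small
\bibitem{ALW20} D. Amelunxen, M. Lotz and J. Walvin. Effective condition number bounds for convex regularization. \emph{IEEE Trans. Inform. Theory}, 2020.
\bibitem{BF90} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. \emph{STACS}, 1990.
\bibitem{BRW08} A. Ben-Aroya, O. Regev and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. \emph{FOCS}, 2008.
\bibitem{BDP15} J. Bri\"et, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.}, 2015.
\bibitem{BDT24} R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
\bibitem{CENR11} E. Cand\`es, Y. Eldar, D. Needell and P. Randall. Compressed sensing with coherent and redundant dictionaries. \emph{Appl. Comput. Harmon. Anal.}, 2011.
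\bibitem{CMS25} G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
\bibitem{CRPW12} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.
\bibitem{DKSS13} Z. Dvir, S. Kopparty, S. Saraf and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM J. Comput.}, 2013.
\bibitem{BI26} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
\bibitem{FMPTW15} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM}, 2015.
\bibitem{FY92} M. Franklin and M. Yung. Communication complexity of secure computation. \emph{STOC}, 1992.
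\bibitem{Gor85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{GPT13} J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 2013.
\bibitem{GVV24} A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.
\bibitem{KR15} M. Kabanava and H. Rauhut. Analysis $\ell_1$-recovery with frames and Gaussian measurements. \emph{Acta Appl. Math.}, 2015.
\bibitem{KKMR21} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.
\bibitem{KKMR22} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Distributional hardness against preconditioned Lasso via erasure-robust designs. arXiv:2203.02824, 2022.
\bibitem{KKMR23} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.
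\bibitem{KKMR24} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
\bibitem{KSY14} S. Kopparty, S. Saraf and S. Yekhanin. High-rate codes with sublinear-time decoding. \emph{J. ACM}, 2014.
\bibitem{LRS15} J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{LMW26} H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{LYY13} J. Liu, L. Yuan and J. Ye. Dictionary LASSO: guaranteed sparse recovery under linear transformation. arXiv:1305.0047, 2013.
\bibitem{NN93} J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 1993.
\bibitem{RM99} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica}, 1999.
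\bibitem{Tib05} R. Tibshirani, M. Saunders, S. Rosset, J. Zhu and K. Knight. Sparsity and smoothness via the fused lasso. \emph{J. Roy. Statist. Soc. B}, 2005.
\bibitem{TGV21} Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.
\bibitem{ZWJ14} Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\bibitem{ZWJ17} Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 2017.
\end{thebibliography}

\appendix
\section*{Appendix A. Proofs of Theorem~\ref{thm:compare} and Theorem~\ref{thm:main}}
The argument has three steps. Lemma~\ref{lem:factor} converts a semidefinite representation into a matrix factorization. Lemmas~\ref{lem:two} and~\ref{lem:smooth} show that one factor, after smoothing, is nearly a square of low degree. Such a square cannot distinguish $\xi$ from $g$, which gives Theorem~\ref{thm:compare}. We then deduce Theorem~\ref{thm:main}, using Theorem~\ref{thm:system} from Appendix B.

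The first lemma is the factorization theorem of \cite{GPT13,FMPTW15}, with a rescaling in the spirit of \cite{BDP15}.

\begin{lemma}\label{lem:factor}
Let $K$ be a nonempty compact subset of the unit ball of $\R^N$ of size at most $r$, and let $V\subset K$ be finite and nonempty. There are positive semidefinite matrices $F(g)$ for $g\in\{\pm1\}^N$ and $Q_\theta$ for $\theta\in V$ such that
$$\tr(F(g)Q_\theta)=h_K(g)-\ip g\theta,\qquad\|F(g)\|_F\le2\sqrt N,\qquad\|Q_\theta\|_F\le r .$$
\end{lemma}
\begin{proof}
Let $\mathcal S=\{(\theta,z):\mathcal M(\theta,z)\succeq0\}$ represent $K$. The kernel of $\mathcal M$ at a relative interior point of $\mathcal S$ lies in the kernel of $\mathcal M$ at every point of $\mathcal S$, and hence at every point of the affine hull of $\mathcal S$. Restrict to this affine hull and remove that kernel. The constraint is now strictly feasible. Strong duality gives $F(g)\succeq0$ with
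$$h_K(g)-\ip g\theta=\tr(F(g)\mathcal M(\theta,z))\quad\text{on }\mathcal S .$$
Put $Q_\theta=\mathcal M(\theta,z)$ for any feasible $z$.

Compress all these matrices to the sum of the ranges of the $Q_\theta$. If that space is zero, zero matrices satisfy the lemma. Otherwise let $\bar Q\succ0$ maximize the determinant on the convex hull of the $Q_\theta$. Replace $Q_\theta$ by $\bar Q^{-1/2}Q_\theta\bar Q^{-1/2}$ and $F(g)$ by $\bar Q^{1/2}F(g)\bar Q^{1/2}$. The maximizer is now $I$, and its first-order condition gives $\tr Q_\theta\le r$. The number $\tr F(g)$ is a convex combination of the numbers $h_K(g)-\ip g\theta\le2\sqrt N$. The Frobenius norm of a positive semidefinite matrix is at most its trace.
\end{proof}

In the next two lemmas, $0<\rho<1$ and $\omega=1/(4\rho^2)$.

\begin{lemma}\label{lem:two}
For any $F_+,F_-\succeq0$ of the same order there is $\Psi\succeq0$ of twice that order such that $\|\Psi\|_F^2\le\frac12(\|F_+\|_F^2+\|F_-\|_F^2)$ and
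$$\begin{bmatrix}I&y\omega^{-1/2}I\end{bmatrix}\Psi\begin{bmatrix}I\\y\omega^{-1/2}I\end{bmatrix}=\frac{1+\rho y}2F_++\frac{1-\rho y}2F_-\qquad(y=\pm1).$$
\end{lemma}
\begin{proof}
Put $F_0=(F_++F_-)/2$ and $F_1=(F_+-F_-)/2$, so that $-F_0\preceq F_1\preceq F_0$. We work on the range of $F_0$ and extend by zero at the end. On this range, $H_\pm=F_0\pm\rho F_1$ are positive definite. The matrix
$$O=H_-^{-1/2}\big(H_-^{1/2}H_+H_-^{1/2}\big)^{1/2}H_-^{-1/2}\succ0$$
satisfies $OH_-O=H_+$. (It is the optimal transport map between the Gaussian laws with these covariances.) Define the symmetric matrices
$$Y=(O-I)(O+I)^{-1},\qquad G=\tfrac14(O+I)H_-(O+I)\succ0 .$$
Then $\|Y\|<1$ and $(I\pm Y)G(I\pm Y)=H_\pm$. Equivalently,
$$F_0=G+YGY,\qquad\rho F_1=YG+GY .$$
Thus the matrix
$$\Psi=\begin{bmatrix}I\\\sqrt\omega\,Y\end{bmatrix}G\begin{bmatrix}I&\sqrt\omega\,Y\end{bmatrix}\succeq0$$
satisfies the required identity.

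It remains to bound its norm. If $Ye=\lambda e$ with $e\neq0$, then
$$2|\lambda|\,e^TGe=\rho|e^TF_1e|\le\rho\,e^TF_0e=\rho(1+\lambda^2)\,e^TGe .$$
Since $|\lambda|<1$, this gives $\|Y\|\le\rho$. Next,
$$\rho^2\|F_1\|_F^2=2\|GY\|_F^2+2\|G^{1/2}YG^{1/2}\|_F^2\ge2\|GY\|_F^2 .$$
Finally, $0\preceq G\preceq F_0$ gives $\|G\|_F\le\|F_0\|_F$. Therefore
\begin{align*}
\|\Psi\|_F^2&=\|G\|_F^2+2\omega\|GY\|_F^2+\omega^2\|YGY\|_F^2\\
&\le\|F_0\|_F^2+\big(\omega\rho^2+\tfrac12\omega^2\rho^4\big)\|F_1\|_F^2\le\|F_0\|_F^2+\|F_1\|_F^2 .
\end{align*}
The last expression equals $\frac12(\|F_+\|_F^2+\|F_-\|_F^2)$.
\end{proof}

Let $T_\rho$ be the noise operator on functions on $\{\pm1\}^N$, defined by $T_\rho y^S=\rho^{|S|}y^S$. Lemma~\ref{lem:two} loses nothing and does not depend on the order of the matrices. It can therefore be applied one coordinate at a time, as in proofs of hypercontractivity \cite{BRW08}.

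\begin{lemma}\label{lem:smooth}
Let $F$ be a function on $\{\pm1\}^N$ with positive semidefinite values. There is a block matrix $\Psi=(\Psi_{S,S'})_{S,S'\subset[N]}\succeq0$ with $\|\Psi\|_F^2\le\E\|F(g)\|_F^2$ and
\begin{equation}\label{eq:gram}
T_\rho F(y)=\sum_{S,S'}\omega^{-(|S|+|S'|)/2}\,y^Sy^{S'}\,\Psi_{S,S'}\qquad(y\in\{\pm1\}^N).
\end{equation}
\end{lemma}
\begin{proof}
Put $F^{(0)}=F$. Let $F^{(i)}(g_{i+1},\dots,g_N)$ be the matrix that Lemma~\ref{lem:two} produces from the pair $F^{(i-1)}(\pm1,g_{i+1},\dots,g_N)$. Each $F^{(i)}$ has positive semidefinite values, and $\E\|F^{(i)}\|_F^2\le\E\|F^{(i-1)}\|_F^2$. Let $\Psi=F^{(N)}$. The congruence in Lemma~\ref{lem:two}, taken at $y_i$, turns $F^{(i)}$ into the function $F^{(i-1)}$ smoothed in coordinate $i$ and evaluated at $y_i$. This congruence is linear, so it commutes with smoothing in the later coordinates. Applying it for $i=N,\dots,1$ gives \eqref{eq:gram}.
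\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:compare}}
\begin{proof}
Let $\rho=\frac12N^{-1/3}$, so that $\omega=N^{2/3}$. Let $l=\lfloor\ell/4\rfloor$ and $r=N^{\ell/100}$. For each value of $\xi$ choose $\theta_\xi\in K$ with $\ip\xi{\theta_\xi}=h_K(\xi)$. Apply Lemma~\ref{lem:factor} to these points, and write $Q_\xi$ for $Q_{\theta_\xi}$.

Let $\bar F$ and $\bar h$ be the parts of degree at most $2l$ of $T_\rho F$ and $T_\rho h_K$. By linearity,
$$\tr(\bar F(y)Q_\xi)=\bar h(y)-\rho\ip y{\theta_\xi}\qquad\text{for all }y\in\{\pm1\}^N .$$
Put $y=\xi$ and take expectations. Since $\bar h$ has degree at most $\ell$, we have $\E\,\bar h(\xi)=\E\,h_K(g)$. Hence
\begin{equation}\label{eq:identity}
\E\tr(\bar F(\xi)Q_\xi)=\E\,h_K(g)-\rho\,\E\,h_K(\xi).
\end{equation}
We show that the left side is at least $-1$.

Take $\Psi$ from Lemma~\ref{lem:smooth}, so that $\|\Psi\|_F^2\le4N$. Let $F^\circ(y)$ be the sum \eqref{eq:gram} restricted to $|S|,|S'|\le l$. Then $F^\circ(y)\succeq0$, and $F^\circ$ has degree at most $2l$. Every omitted pair has $|S|+|S'|>\ell/4$. For a fixed $U\subset[N]$, summing over the omitted pairs with $S\triangle S'=U$ gives
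\begin{align*}
\sum\omega^{-|S|-|S'|}&\le N^{-\ell/24}\sum_{S\triangle S'=U}N^{-(|S|+|S'|)/2}\\
&=N^{-\ell/24}\Big(\frac2{\sqrt N}\Big)^{|U|}\Big(1+\frac1N\Big)^{N-|U|}\le3N^{-\ell/24}.
\end{align*}
Apply Cauchy--Schwarz to each Fourier coefficient of $T_\rho F-F^\circ$ and sum over $U$. This yields
$$\E\|T_\rho F(g)-F^\circ(g)\|_F^2\le3N^{-\ell/24}\|\Psi\|_F^2\le12N^{1-\ell/24}.$$
The function $\bar F-F^\circ$ is the part of degree at most $2l$ of $T_\rho F-F^\circ$, so it obeys the same bound. Its squared Frobenius norm has degree at most $4l\le\ell$, so the bound also holds with $\xi$ in place of $g$. Since $\tr(F^\circ(\xi)Q_\xi)\ge0$,
$$\E\tr(\bar F(\xi)Q_\xi)\ge-r\sqrt{12}\,N^{1/2-\ell/48}\ge-4N^{-1/2}\ge-1 .$$
Together with \eqref{eq:identity}, this proves the theorem.
\end{proof}

We also use a standard consequence of Gordon's comparison inequality \cite{Gor85}. For a compact set $K$ in the ball of radius $2$ about the origin,
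\begin{equation}\label{eq:gordon}
\E\min_{\|y\|=1}h_K(\Phi^Ty)\ge w(K)-2\sqrt n .
\end{equation}
It follows by comparing $\ip y{\Phi\theta}$ with $\ip\gamma\theta+2\ip{\gamma'}y$ for independent standard Gaussian vectors $\gamma,\gamma'$. The minimum in \eqref{eq:gordon} is a $2$-Lipschitz function of $\Phi$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take the systems of Theorem~\ref{thm:system} with $6C+30$ in place of $C$, and halve the constant $\delta$. Define $D$ and $\theta^*$ by \eqref{eq:D}. We discard finitely many instances so that $s$ is large. Since $p\le2P$, conditions (a) and (b) hold, and
$$N\ge s^{6C+30},\qquad r+p+1\le N^{\ell/100}.$$
The bound on $\kappa$ is \eqref{eq:kappa}. Write $\theta'$ for the first $N$ coordinates of a vector $\theta$.

\emph{Step 1: a wide sublevel set.} Let $\mathcal B$ be the closed ball of radius $1-1/s$ about $\theta^*$, and let $R^*=\min_{\mathcal B}R$. The random variable $R^*$ takes finitely many values. Let $R_0$ be the least of them with $\Prob(R^*\le R_0)\ge1/(3s)$. Then
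\begin{equation}\label{eq:quantile}
\Prob(R^*<R_0)<1/(3s).
\end{equation}
The set $K=\{\theta:R(\theta)\le R_0,\ \|\theta\|\le2\}$ is nonrandom, nonempty, compact and convex. A Euclidean ball has size at most $p+1$, so $K$ has size at most $r+p+1$. Fix $\theta_0\in K$ and let
$$K_1=\{(\theta-\theta_0)'/4:\theta\in K\}.$$
This set contains $0$, lies in the unit ball, and has size at most $N^{\ell/100}$.

Every $\theta\in\mathcal B$ satisfies $\|\theta\|\le2$ and $\ip\theta{\theta^*}\ge1/s$. Hence
$$\ip{\theta'}\xi\ge\sqrt N/s-2\sqrt s\ge\sqrt N/(2s).$$
If $R^*\le R_0$, then $K$ contains such a point. It follows that
$$4h_{K_1}(\xi)\ge\frac{\sqrt N}{2s}\mathbf 1\{R^*\le R_0\}-|\ip{\theta_0'}\xi| .$$
Pairwise independence gives $\E|\ip{\theta_0'}\xi|\le2$. So $\E\,h_{K_1}(\xi)\ge\sqrt N/(25s^2)$. Now condition a Gaussian vector on the signs of its first $N$ coordinates. Jensen's inequality and Theorem~\ref{thm:compare} give
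$$w(K)\ge4\sqrt{2/\pi}\ \E\,h_{K_1}(g)\ge\frac{N^{1/6}}{50s^2}-1\ge s^{C+2}.$$

\emph{Step 2: a wide subset far from the signal.} Let $K_2=\theta_0+(K-\theta_0)/(8s)$. Then $K_2\subset K$ and $w(K_2)\ge s^{C+1}/8$. Every point of $K_2$ is within $1/(2s)$ of $\theta_0$. Moreover, $\E|\ip{\theta_0}{\theta^*}|\le(2+2\sqrt s)/\sqrt N$. By Markov's inequality, $\ip{\theta_0}{\theta^*}<1/(2s)$ except with probability at most $1/(3s)$. On this event every $\theta\in K_2$ has $\ip\theta{\theta^*}<1/s$, so $K_2\cap\mathcal B=\emptyset$.

\emph{Step 3: fitting the data.} By \eqref{eq:gordon} and Gaussian concentration, except with probability at most $2e^{-s^2/8}$,
$$\min_{\|y\|=1}h_{K_2}(\Phi^Ty)\ge\frac{s^{C+1}}8-2\sqrt n-s\ge3s^C,\qquad\|\Phi\theta^*\|\le\sqrt n+s\le2s^C .$$
The first inequality says that the compact convex set $\Phi K_2$ contains the ball of radius $3s^C$ about the origin. So for every $\epsilon$ with $\|\epsilon\|\le s^C$ there is $\tilde\theta\in K_2$ with $\Phi\tilde\theta=\Phi\theta^*+\epsilon$.

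By Step 2, $\tilde\theta\notin\mathcal B$. Outside the event in \eqref{eq:quantile}, $R(\tilde\theta)\le R_0\le R^*$. The three exceptional events have total probability at most $1/s$.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm:system}}
The construction uses several known devices. Polynomials are queried along random affine subspaces as in \cite{BF90}, and many bits are packed into one polynomial as in \cite{FY92}. Derivatives keep the number of query points constant, as in multiplicity codes \cite{KSY14}. The labels below act like the index gadget of \cite{RM99}. Taking products to reduce bias is familiar from small-bias spaces \cite{NN93}.

Lemma~\ref{lem:nodes} provides an interpolation formula. Lemma~\ref{lem:sparse} uses it to obtain sparsity, and Lemma~\ref{lem:bias} bounds the bias of a random product.

Fix $j=3C$ and $d=6j$. Choose a power of two $b$ so large that $64vd\le b$, where
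$$L=b^{5j+3},\qquad v=\log_2L,\qquad\Lambda=\lfloor L/(2d)\rfloor .$$
These numbers are constants, and $O(\cdot)$ may depend on them. Let $\nu$ be a sufficiently large integer, and put
$$B=b^\nu,\qquad q=B^5 .$$

\begin{lemma}\label{lem:nodes}
There is a set $Z\subset[L]^v$, independent of $\nu$, with the following properties.
\begin{itemize}
\item[(i)] If $\zeta\in Z$ and $a,a'$ are independent uniform matrices in $\{0,1\}^{\nu\times v}$, then $\Prob(a\zeta=a'\zeta)\le(4/L)^\nu$.
\item[(ii)] There are numbers $\lambda_{\zeta,\beta}$ of absolute value at most $\exp(\nu^{O(1)})$ such that every polynomial $G$ on $\R^v$ of total degree less than $\nu L/2$ satisfies
$$G(0)=\sum_{\zeta\in Z}\sum_{|\beta|<\nu}\lambda_{\zeta,\beta}\,\partial^\beta G(\zeta).$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi(\zeta)$ be the probability that two independent uniform vectors in $\{0,1\}^v$ have the same inner product with $\zeta$. Two distinct vectors have the same inner product with at most a $1/L$ fraction of $[L]^v$. So the average of $\pi$ over $[L]^v$ is at most $2^{-v}+1/L=2/L$. Let $Z=\{\zeta:\pi(\zeta)\le4/L\}$. Then $|Z|\ge L^v/2$, and (i) holds because the rows of $a$ and $a'$ are independent.

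We use the Schwartz--Zippel lemma with multiplicities \cite{DKSS13}. It states that the orders of vanishing of a nonzero polynomial $G$ at the points of $[L]^v$ sum to at most $L^{v-1}\deg G$. If $\deg G<\nu L/2$ and $G$ vanishes to order $\nu$ on $Z$, it follows that $G=0$. Hence $G(0)$ is a linear function of the derivatives in (ii). Its coefficients solve a linear system with $\nu^{O(1)}$ equations and unknowns, whose entries are integers of size $\exp(\nu^{O(1)})$. Cramer's rule gives a solution of the stated size.
\end{proof}

\paragraph{Cells.} Put $\mu=|Z|$, which is a constant, and define
$$\mathcal T=\{0,\dots,\Lambda-1\}^\nu,\qquad\mathcal U=\{0,\dots,2vL-1\}^\nu,\qquad\mathcal I=[2\mu q^2].$$
Note that $\sigma+a\zeta\in\mathcal U$ for all $\sigma\in\mathcal T$, $a\in\{0,1\}^{\nu\times v}$ and $\zeta\in Z$. The elements of $\mathcal I$ are \emph{labels}. A \emph{cell} is a pair $(\zeta,\iota)\in Z\times\mathcal I$. The number of cells is $k=2\mu^2q^2$, so $B^{10}\le k\le B^{11}$.

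We need a family $\mathcal H$ of functions $h:Z\times\mathcal I\times\mathcal U\to\{0,\dots,q-1\}$ such that the values of a uniform member at any $2\mu$ distinct inputs are independent and uniform. Embed the domain in the smallest field of characteristic two that is large enough. Take all polynomials of degree less than $2\mu$ over this field, followed by a fixed map onto $\{0,\dots,q-1\}$ with fibers of equal size. Different polynomials count as different members. Then $|\mathcal H|$ is a power of two between $B^{20}$ and $B^{O(1)}$.

\paragraph{Seeds.} A \emph{seed} is a function $u:\mathcal H\times\mathcal T\to\{\pm1\}$. It has $t=|\mathcal H|\Lambda^\nu$ bits. The number $t$ is a multiple of $B^{20}$, and $t\le B^M$ for a constant integer $M$. For $h\in\mathcal H$, let $f_h$ be the polynomial on $\R^\nu$ of degree less than $\Lambda$ in each variable that equals $u(h,\cdot)$ on $\mathcal T$. The \emph{record} $V_{\zeta,\iota}(u)$ of a cell is the list of the numbers
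$$\partial^\beta f_h(y)\qquad\text{with }|\beta|<\nu,\quad h\in\mathcal H,\quad y\in\mathcal U,\quad h(\zeta,\iota,y)=0 .$$

\paragraph{Samples.} A \emph{sample} $e$ is drawn as follows. First choose a uniform function $\tau:Z\to\mathcal I$. Given $\tau$, draw $d$ independent triples $(\sigma_i,a_i,h_i)$. In each triple, $\sigma_i\in\mathcal T$ and $a_i\in\{0,1\}^{\nu\times v}$ are uniform and independent, and $h_i$ is uniform among the members of $\mathcal H$ with
\begin{equation}\label{eq:compat}
h_i\big(\zeta,\tau(\zeta),\sigma_i+a_i\zeta\big)=0\qquad\text{for all }\zeta\in Z .
\end{equation}
These $\mu$ inputs are distinct, so exactly a $q^{-\mu}$ fraction of $\mathcal H$ satisfies \eqref{eq:compat}. The sample defines the monomial
$$\chi_e(u)=\prod_{i=1}^du(h_i,\sigma_i).$$

\begin{lemma}\label{lem:sparse}
Each record takes at most $2^{t/B^4}$ values as $u$ varies. There are functions $\psi_{\zeta,\iota}$, bounded in absolute value by $\exp(\nu^{O(1)})$, such that for all samples $e$ and seeds $u$,
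\begin{equation}\label{eq:decomp}
\chi_e(u)=\sum_{(\zeta,\iota)\in Z\times\mathcal I}\psi_{\zeta,\iota}\big(e,V_{\zeta,\iota}(u)\big).
\end{equation}
\end{lemma}
\begin{proof}
For a given cell, exactly $|\mathcal H||\mathcal U|/q$ pairs $(h,y)$ satisfy $h(\zeta,\iota,y)=0$. There are at most $4^\nu$ indices $\beta$. Since $\Lambda\ge L/(4d)$, the length of a record is at most
$$\frac tq\Big(\frac{8vL}\Lambda\Big)^\nu\le\frac tq(32vd)^\nu\le\frac t{2^\nu B^4}.$$
By the Lagrange formula in each variable, $((\Lambda-1)!)^\nu\,\partial^\beta f_h(y)$ is an integer of absolute value $e^{O(\nu)}$. So each entry of the record is described by $O(\nu)\le2^\nu$ bits. This proves the first claim.

Given $e$ and $u$, consider the polynomial
$$G(z)=\prod_{i=1}^df_{h_i}(\sigma_i+a_iz),\qquad z\in\R^v .$$
It satisfies $G(0)=\chi_e(u)$, and its degree is at most $d\nu(\Lambda-1)<\nu L/2$. Define
$$\psi_{\zeta,\iota}=\mathbf 1\{\tau(\zeta)=\iota\}\sum_{|\beta|<\nu}\lambda_{\zeta,\beta}\,\partial^\beta G(\zeta).$$
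By Lemma~\ref{lem:nodes}(ii), these terms sum to $\chi_e(u)$. By the product and chain rules, $\partial^\beta G(\zeta)$ is determined by $e$ and the derivatives of order less than $\nu$ of $f_{h_i}$ at $\sigma_i+a_i\zeta$. If $\tau(\zeta)=\iota$, then \eqref{eq:compat} places all these derivatives in $V_{\zeta,\iota}(u)$. Finally, $\partial^\beta G(\zeta)$ is a sum of at most $(d\nu)^\nu$ terms of size $e^{O(\nu)}$, which gives the bound on $\psi_{\zeta,\iota}$.
\end{proof}

Write $\phi(u)=\E_e\,\chi_e(u)$, and let $\bar u$ be the average of the $t$ bits of $u$.

\begin{lemma}\label{lem:bias}
If $|\bar u|\le1/B$, then $|\phi(u)|\le\frac12B^{-5j}$.
\end{lemma}
\begin{proof}
Inner products and norms in this proof refer to the uniform probability measure on $\mathcal H\times\mathcal T$. Given $\tau$, each pair $(h_i,\sigma_i)$ has density
$$W_\tau(h,\sigma)=q^\mu\,\Prob_a\big[h(\zeta,\tau(\zeta),\sigma+a\zeta)=0\text{ for all }\zeta\in Z\big].$$
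Thus $\phi(u)=\E_\tau\ip{W_\tau}u^d$, and $|\ip{W_\tau}u|\le1$.

For two functions $\tau,\tau'$ let $J=\{\zeta:\tau(\zeta)=\tau'(\zeta)\}$. For matrices $a,a'$ let $X$ be the number of $\zeta\in J$ with $a\zeta=a'\zeta$. The conditions for $(\tau,a)$ and $(\tau',a')$ together involve exactly $2\mu-X$ distinct inputs of $h$. Therefore
$$\Gamma(\tau,\tau'):=\ip{W_\tau-1}{W_{\tau'}-1}=\E_{a,a'}\,q^X-1,\qquad0\le\Gamma(\tau,\tau')\le q^{|J|}.$$
If $|J|\le j$, Lemma~\ref{lem:nodes}(i) gives
\begin{equation}\label{eq:smallJ}
\Gamma(\tau,\tau')\le q^j\cdot j(4/L)^\nu=j(4/b)^\nu B^{-2}\le\tfrac12B^{-2}.
\end{equation}
Larger sets $J$ are rare. For each fixed $\tau$,
\begin{equation}\label{eq:largeJ}
\E_{\tau'}\big[q^{|J|}\mathbf 1\{|J|>j\}\big]\le\sum_{i>j}\binom\mu i\Big(\frac q{|\mathcal I|}\Big)^i\le\sum_{i>j}(2q)^{-i}\le\tfrac12q^{-j-1}.
\end{equation}

Call $\tau$ \emph{bad} if $|\ip{W_\tau-1}u|>1/B$, and let $\alpha$ be the probability of this event. Let $\varsigma(\tau)$ be the sign of $\ip{W_\tau-1}u$ for bad $\tau$, and zero otherwise. Since $\|u\|=1$, Cauchy--Schwarz together with \eqref{eq:smallJ} and \eqref{eq:largeJ} gives
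$$\frac{\alpha^2}{B^2}\le\big\|\E_\tau[\varsigma(\tau)(W_\tau-1)]\big\|^2=\E_{\tau,\tau'}\big[\varsigma(\tau)\varsigma(\tau')\Gamma(\tau,\tau')\big]\le\frac{\alpha^2}{2B^2}+\frac\alpha2q^{-j-1}.$$
Hence $\alpha\le B^2q^{-j-1}=B^{-5j-3}$. If $\tau$ is not bad, then $|\ip{W_\tau}u|\le|\bar u|+1/B\le2/B$. We conclude that
$$|\phi(u)|\le(2/B)^{6j}+B^{-5j-3}\le\tfrac12B^{-5j}.\qedhere$$
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:system}}
\begin{proof}
Let $T\ge1$ be an integer, and define the integers
$$s=k^{MT},\qquad N=\tfrac12B^{5jMT},\qquad P=4^{MTt/B^4},\qquad\ell=t/B^3 .$$
For large $\nu$ and every $T$ we have $N\le P$, $\ell\ge100$, and $N\ge B^{4jMT}\ge s^C$. The last inequality uses $k\le B^{11}$ and $j=3C$.

Let $\mathbf u=(u_1,\dots,u_T)$ consist of independent uniform seeds. A \emph{row} $\mathbf e=(e_{ii'})$ is a $T\times M$ array of independent samples. It defines the monomial
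$$\chi_{\mathbf e}(\mathbf u)=\prod_{i=1}^T\prod_{i'=1}^M\chi_{e_{ii'}}(u_i).$$
Draw $N$ independent rows, and let $\xi\in\{\pm1\}^N$ list the values of their monomials at $\mathbf u$.

\emph{Independence.} Hoeffding's inequality gives $\Prob(|\bar u|>1/B)\le2e^{-t/(2B^2)}$. By Lemma~\ref{lem:bias}, for $1\le l\le\ell$,
$$\E_u|\phi(u)|^{Ml}\le\tfrac12B^{-5jMl}+2e^{-t/(2B^2)}\le B^{-5jMl}.$$
The last step holds because $5jM\ell\log B=O(t\log B/B^3)=o(t/B^2)$. Thus every $S\subset[N]$ with $|S|=l$ satisfies
$$\E_{\rm rows}\,\E_{\mathbf u}\,\xi^S=\big(\E_u\,\phi(u)^{Ml}\big)^T\le(2N)^{-l}.$$
The sum over all $S$ with $1\le|S|\le\ell$ is less than $1$. For fixed rows, $\xi^S$ is a monomial in the bits of $\mathbf u$, so $\E_{\mathbf u}\xi^S$ is $0$ or $1$. Hence some choice of rows makes all these means zero. Fix such rows. Then $\xi$ is $\ell$-wise independent.

\emph{Sparsity.} Substitute \eqref{eq:decomp} into each of the $MT$ factors of $\chi_{\mathbf e}$ and expand. There are $s$ terms, one for each $T\times M$ array of cells. The term for a given array depends on $\mathbf u$ only through the corresponding $MT$ records.

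Give $A$ one column for each array of cells and each array of possible values of their records. The entries of this column are the values of the corresponding term at the $N$ rows. By Lemma~\ref{lem:sparse} there are at most $(k2^{t/B^4})^{MT}\le P$ columns, and we add zero columns to reach $P$. The entries are at most $\exp(MT\nu^{O(1)})\le P$ in absolute value. For each array of cells, let $x$ have a one in the column given by the actual records of $\mathbf u$. Then $x$ has exactly $s$ ones, and $Ax=\xi$.

\emph{The two sequences.} We have $\log N\ge MT$ and $\log P\le2MTt/B^4$. Therefore
$$N^{\ell/100}\ge P^{B/200}.$$
For (a), take $T=1$ and let $\nu\to\infty$. Then $\log(2P)\le t\le B^M\le s$. Also $B/200\ge B^{1/2}\ge s^{1/(22M)}$. For (b), fix a large $\nu$ with $B\ge200C$ and let $T\to\infty$. Then $\log s/\log P$ is a positive constant. Taking $\delta$ to be the smaller of this constant and $1/(22M)$ completes the proof.
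\end{proof}

\end{document}
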